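# How Long Does a Top-$k$ List Remember? Cutoff for Iterated Mallows Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the top-$k$ Mallows model of Chierichetti, Dasgupta, Haddadan, Kumar and Lattanzi, the center and the sample are both top-$k$ lists, so a sample can serve as the next center. We ask how many rounds of such noisy copying it takes to erase the original list. We answer this at every fixed noise level, for all list lengths $k$ and universe sizes $n$. A list shorter than an explicit multiple of $\ln n$ is forgotten in one round. A longer list is forgotten abruptly, at a time that we determine up to a factor $1+o(1)$. In particular, a list of length $k$ that trades items with a universe of size $k^2$ remembers its origin eight times as long as a full ranking of $k$ items.

## 1 Introduction

Top lists are seldom written from scratch. This year's reading list is a revision of last year's, and one guide's recommendations are adapted from another's. Each revision moves a few items up or down, drops some near the bottom, and admits some newcomers. After enough revisions nothing of the first list is left. How many revisions is that?

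The model of Chierichetti et al. [1] makes the question precise. In the earlier model of Fligner and Verducci [7], the center is a full ranking and the observation is a prefix, so the noise cannot be applied twice. In [1], both are top-$k$ lists over a universe of $n$ items. The center $\sigma$ produces $\tau$ with probability proportional to $\exp(-\beta K^{(p)}(\sigma,\tau))$, where $K^{(p)}$ is the Kendall distance of Fagin, Kumar and Sivakumar [6].

Feeding each sample back as the center gives a Markov chain, which we call the *copying chain*. Its stationary distribution is uniform. Its mixing time is therefore the number of revisions after which no test can tell the current list from a random one.

**Our contributions.** Fix $\beta>0$ and $p\ge0$, and put
$$h=k-\left\lfloor\frac{\ln(n-k+1)}{2\beta(1+p)}\right\rfloor,\qquad v=2\sum_{d\ge1}\frac{d}{e^{\beta d}-1}.$$
Only about the top $h$ positions carry memory. If $h\to-\infty$, the chain mixes in one step, and if $h$ is bounded above, it mixes in a bounded number of steps (Theorem 4). If $h\to\infty$, then for every fixed $\varepsilon\in(0,1)$,
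$$t_{\rm mix}(\varepsilon)=(1+o(1))\,\frac{h^2}{v\,\theta^2}\,\ln\min\{n,h^2\},\tag{1}$$
where $\theta\in(\pi/2,\pi]$ solves $h\sin\theta+(n-h)\,\theta\cos\theta=0$ (Theorems 8 and 12). The leading term does not depend on $\varepsilon$, so the chain has a *cutoff*. Some cases of (1) are:

| Universe size | Mixing time in units of $k^2\ln k/(\pi^2v)$ |
|---|---|
| $n=k$ (the classic Mallows model) | $1$ |
| $n=2k$ | $\approx2.40$ |
| $n=k^a$, for fixed $1<a\le2$ | $4a$ |
| $k^2\le n\le e^{o(k)}$ | $8$ |

Thus a larger universe first prolongs memory, then stops mattering at $n=k^2$, and finally destroys memory when $n$ is exponential in $k$. The parameter $p$ matters only in this last regime, where $k=O(\log n)$. This is the regime emphasized in [1].

The main difficulty is the upper bound for $n\le h^2$. Every step moves a constant fraction of the listed items, in a dependent way. Our main tool (Lemma 11) shows that information shared by $r$ items nevertheless decays at least $(1-o(1))r$ times as fast as information about one item.

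**Related work.** The Markov chain in [1] keeps the center fixed and is designed to sample from the model, so it is a different object from ours. Haddadan and Ahmadian [10] give a faster sampler and study choice probabilities. Our Lemma 1 rearranges the decompositions used in these two papers. Iñiguez et al. [12] study displacement and replacement in real ranking lists. We know of no earlier analysis of the copying chain, and to our knowledge (1) is new even for $k=n$.

The closest results concern card shuffling. For adjacent transpositions, Wilson [21] proved the sharp lower bound and Lacoin [15] proved cutoff. Cutoff is now also known for block shuffles with modified boundaries [18], the cycle [3], inhomogeneous rates [20], and the overhand and Rudvalis shuffles [13, 14]. Jiang's overhand theorem [13] is the nearest to our case $k=n$, since that shuffle also moves many cards at once. For unlabeled particles, see [8, 19] with reservoirs and [11] without. None of these results covers Mallows steps, or a labeled list that exchanges items with a finite pool.

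We borrow several ideas. The lower bound is Wilson's method, and the comparison with random transpositions follows [4, 5]. The outline of the upper bound uses tuple spaces with vanishing marginals and a trace estimate that pays for multiplicities. This outline also appears in [14]. The approximate additivity of slow decay rates is the spin-wave picture of the Heisenberg ferromagnet; see [2].

## 2 Preliminaries

A top-$k$ list is a sequence of $k$ distinct items of $[n]$. It ranks these items in order, places them above all other items, and ties the others. The distance $K^{(p)}(\sigma,\tau)$ is a sum over the pairs of items in $\sigma\cup\tau$. A pair costs $1$ if the two lists order it oppositely, $p$ if exactly one list ties it, and $0$ otherwise.

Let $q=e^{-\beta}$. The copying chain $\tau_0,\tau_1,\dots$ moves from $\sigma$ to $\tau$ with probability proportional to $q^{K^{(p)}(\sigma,\tau)}$. By relabeling, we take $\tau_0=(1,\dots,k)$. Let $\mathrm{TV}(t)$ be the total variation distance between $\tau_t$ and a uniform list, and let $t_{\rm mix}(\varepsilon)=\min\{t:\mathrm{TV}(t)\le\varepsilon\}$.

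The models with $k=n$ and $k=n-1$ coincide, and their values of $h$ differ by $O(1)$. We therefore assume $N:=n-k\ge1$. We write
$$j_*=k-h,\qquad m=\min\{n,h^2\},\qquad L=\lceil\ln^2h\rceil.$$
Positive constants $c,C$ depend only on $\beta$ and $p$, and $C_A$ may also depend on $A$. Except in Theorem 4, we let $h\to\infty$, and estimates are claimed for large $h$.

**Positions.** After each step, place the unlisted items in uniformly random order in positions $k+1,\dots,n$. We call these positions the *pool*. One step then sends the item in position $y$ to position $\omega(y)$, where $\omega\in S_n$ is random. Since $K^{(p)}$ is symmetric, $\omega$ and $\omega^{-1}$ have the same law. This law is also unchanged if $\omega$ is composed on either side with a permutation of the pool. After $t$ steps, item $a$ is in position $X_t(a)$, where $X_t=\omega_t\cdots\omega_1$ and the $\omega_i$ are independent copies of $\omega$.

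On any orthogonal representation of $S_n$, the operator $P=\mathbb E\,\omega$ is a symmetric contraction. We put
$$\mathcal E(f)=\|f\|^2-\|Pf\|^2=\mathbb E\|\omega f-Pf\|^2.$$
On $\mathbb R^n$, $P$ is the transition matrix of a single item. We say that two distributions *overlap* if their total variation distance is at most $1-c$. Coupling shows that random vectors $Y,Y'$ with overlapping laws satisfy
$$c\,\|\mathbb EY-\mathbb EY'\|\le\mathbb E\|Y-\mathbb EY\|+\mathbb E\|Y'-\mathbb EY'\|.\tag{2}$$

**The classic Mallows model.** Write $[j]_q=1+q+\dots+q^{j-1}$, with the usual $q$-factorials and $q$-binomials. A *Mallows permutation* $\rho\in S_k$ has probability $q^{\mathrm{inv}(\rho)}/[k]_q!$. We use two standard facts; see [16, 17].

* **(M1)** If $z-y=d\ge1$, then $\Pr[\rho(y)>\rho(z)]=u_d-u_{d+1}$, where $u_d=dq^d/(1-q^d)$.
* **(M2)** The relative orders of $\rho$ on disjoint intervals are independent Mallows permutations.

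**Representations.** The irreducible representation $\nu=(n-r,\nu')$ of $S_n$, where $\nu'$ is a partition of $r$, has *level* $r$. Let $V_r\subseteq(\mathbb R^n)^{\otimes r}$ consist of the functions on $[n]^r$ supported on tuples with distinct entries. We use three standard facts: Young's rule and two estimates from [5].

* **(R1)** $\nu$ occurs $\dim\nu'$ times in $V_r$, and does not occur in $V_s$ for $s<r$.
* **(R2)** $\dim\nu\le\binom nr\dim\nu'$. Hence the squared dimensions at level $r$ sum to at most $n^{2r}/r!$.
* **(R3)** $\frac1n\sum_{y<z}(1-(y\,z))$ acts on $\nu$ as a scalar that is at least $\frac1n\big(\binom n2-\sum_i\binom{\nu_i}2\big)\ge r/2$.

All proofs are in the supplementary material.

## 3 One step and one item

### 3.1 The structure of a step

A step of the chain replaces about $j_*$ items, mostly from the bottom, and then applies classic Mallows noise. For $S\subseteq[k]$, let $\mathrm{inv}(S)$ count the pairs $x<y$ with $x\notin S$ and $y\in S$.

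**Lemma 1.** *For all $k<n$, a step from $(1,\dots,k)$ can be generated as follows.*

1. *Draw $J\in\{0,\dots,\min(k,N)\}$ with $\Pr[J=j]$ proportional to*
$$w_j=q^{j^2+pj(j-1)}\,\frac{N!}{(N-j)!}\binom kj_q\frac{[k]_q!}{[j]_q!}.$$
2. *Draw $S\subseteq[k]$ of size $k-J$ with probability proportional to $q^{\mathrm{inv}(S)}$. List $S$ in increasing order, followed by $J$ items drawn uniformly without replacement from the pool.*
3. *Permute the $k$ positions by an independent Mallows permutation $\rho$.*

*For large $h$, we have $\Pr[|J-j_*|\ge d]\le Ce^{-cd}$, and*
$$\|P\mathbf 1_{[k]}\|^2\le h+C,\qquad \frac kn+\frac{\mathbb EJ^2}N\le C\,\frac hm.\tag{3}$$

In the top $h$ positions, items therefore make short moves of variance about $v$. The limiting law below is the displacement law studied by Gnedin and Olshanski [9].

**Lemma 2.** *There are integer random variables $D_y$, for $y\le h-L$, and an event $G$ of probability at least $1-e^{-cL}$, such that:*

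1. *$|D_y|\le L$ and $y+D_y\ge1$. Also, $D_y$ and $D_z$ are independent if $|y-z|>2L$.*
2. *On $G$, we have $\omega(y)=y+D_y$ for all $y\le h-L$, and $\omega(y)>h-2L$ for all $y>h-L$.*
3. *The $D_y$ with $y>L$ have a common law. It converges, together with its second moment, to a symmetric law $D$ of variance $v$.*

We also need that a small change to the center cannot be reliably detected from one sample.

**Lemma 3.** *Let $s=(y\,z)$, where either $z=y+1\le k$ or $h\le y\le k<z$. Then the laws of $\omega$ and $\omega s$ overlap.*

Lemma 1 already settles the case of short lists.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. If $h$ is bounded above, then $t_{\rm mix}(\varepsilon)=O(1)$. If $h\to-\infty$, then $\mathrm{TV}(1)\to0$.*

### 3.2 Following one item

Let $\phi_1,\dots,\phi_{n-1}\in\mathbb R^n$ be orthonormal eigenvectors of $P$ that are orthogonal to the constants. Order their eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put $\gamma_a=1-\lambda_a^2$ and $\gamma=\gamma_1$. For a constant $A$, call $\phi_a$ *$A$-slow* if $\gamma_a\le A/h^2$. We first show that slow eigenvectors are smooth.

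**Lemma 5.** *An $A$-slow eigenvector $\phi$ is constant on the pool. It satisfies $\sum_{y\le k}|\phi(y)|\le C\sqrt h$ and $\|\phi\|_\infty\le C_Ah^{-1/2}$. Moreover,*
$$|\phi(y)-\phi(y+1)|\le C_Ah^{-3/2}\quad(y<h),\qquad|\phi(y)-\phi(n)|\le C_Ah^{-3/2}\quad(y\ge h).$$

This lets us pass to a continuum limit, which is an interval with a point mass at one end representing the pool.

**Lemma 6.** $\gamma=(1+o(1))\,v\theta^2/h^2$.

For a slow $\phi$, the random vector $\omega\phi$ has total variance of order $h^{-2}$. The next lemma shows that this variance is spread over nearly $h$ directions. Both halves of (1) depend on this fact.

**Lemma 7.** *Let $\phi$ be $A$-slow. With $\kappa=C_AL^3h^{-3}$, every $b\in\mathbb R^n$ satisfies*
$$\mathrm{Var}\Big(\sum_yb_y\,\phi(\omega y)\Big)\le\frac\kappa2\Big(\sum_{y\le k}b_y^2+\frac hm\|b\|^2\Big)\le\kappa\|b\|^2.$$

## 4 Forgetting

### 4.1 Detecting the original list

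Before the cutoff, a single correlation statistic reveals the origin of the list. The statistic is $\sum_a\phi_1(a)\phi_1(X_t(a))$.

**Theorem 8.** *Fix $\delta>0$. If $h\to\infty$ and $t\le(1-\delta)\frac{h^2}{v\theta^2}\ln m$, then $\mathrm{TV}(t)\to1$.*

### 4.2 Erasing the original list

We now show that no other test works for longer. If $n\gg h^2$, it is enough to wait until the original items have left. For smaller universes we control the whole spectrum, beginning with estimates that lose constant factors.

For $M\le k$, split $[k]$ into $M$ intervals with lengths between $k/(2M)$ and $2k/M$, and append the pool to the last one. Call the resulting sets *blocks*, and put
$$\Delta_M=\sum_{\text{blocks }B}\frac1{|B|}\sum_{y<z\in B}\big(1-(y\,z)\big).$$

**Lemma 9.** *In every orthogonal representation, $P\Delta_MP\preceq C(k/M)^2(I-P^2)$.*

Let $\Lambda_r$ be the largest eigenvalue of $P^2$ on the irreducible representations of level $r$.

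**Lemma 10.** *For every $r$, we have $\Lambda_r\le e^{-cr/k^2}$, and $\Lambda_r=0$ if $r>k$. If $n\le k^3$ and $\delta\in(0,1/4]$ is fixed, then there is $t_0=o(k^2)$ such that*
$$\mathrm{tr}\big(P^{2t_0}|_{V_r}\big)\le(3k^\delta)^r\qquad\text{for all }1\le r\le k.$$

At all but the highest levels, we can replace the constant $c$ by the sharp one.

**Lemma 11.** *Let $n\le k^3$ and fix $\delta>0$. Uniformly in $1\le r\le k^{1-\delta}$,*
$$1-\Lambda_r\ge(1-o(1))\,r\gamma.$$

Lemmas 10 and 11 give the upper bound, which completes the proof of (1).

**Theorem 12.** *Fix $\delta>0$. If $h\to\infty$ and $t\ge(1+\delta)\frac{h^2}{v\theta^2}\ln m$, then $\mathrm{TV}(t)\to0$.*

## 5 Conclusions

We determined, to first order, how long a top-$k$ list survives repeated Mallows noise. The answer depends on the universe through three quantities: the effective length $h$, the boundary parameter $\theta$, and the factor $\ln\min\{n,h^2\}$. Our results keep $\beta$ and $p$ fixed. We leave open the regime $\beta\to0$, as well as the width and shape of the cutoff window.

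## References

[1] F. Chierichetti, A. Dasgupta, S. Haddadan, R. Kumar, S. Lattanzi. Mallows models for top-$k$ lists. *NeurIPS*, 2018.

[2] M. Correggi, A. Giuliani, R. Seiringer. Validity of the spin-wave approximation for the free energy of the Heisenberg ferromagnet. *Comm. Math. Phys.*, 2015.

[3] C. Defant. Cutoff for the adjacent transposition shuffle on a cycle. arXiv:2609.40076.

[4] P. Diaconis, L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.

[5] P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

[6] R. Fagin, R. Kumar, D. Sivakumar. Comparing top $k$ lists. *SIAM J. Discrete Math.*, 2003.

[7] M. Fligner, J. Verducci. Distance based ranking models. *J. Roy. Statist. Soc. B*, 1986.

[8] N. Gantert, E. Nestoridi, D. Schmid. Mixing times for the simple exclusion process with open boundaries. *Ann. Appl. Probab.*, 2023.

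[9] A. Gnedin, G. Olshanski. The two-sided infinite extension of the Mallows model for random permutations. *Adv. Appl. Math.*, 2012.

[10] S. Haddadan, S. Ahmadian. Generalized top-$k$ Mallows model for ranked choices. *NeurIPS*, 2025.

[11] J. Hermon, G. Kozma, J. Salez. Universality of cutoff for the exclusion process. arXiv:2609.31187.

[12] G. Iñiguez, C. Pineda, C. Gershenson, A.-L. Barabási. Dynamics of ranking. *Nature Communications*, 2022.

[13] Y. Jiang. Cutoff for the overhand shuffle. arXiv:2610.00137.

[14] Y. Jiang. Cutoff and a Gaussian-shift profile for the Rudvalis shuffle. arXiv:2611.01597.

[15] H. Lacoin. Mixing time and cutoff for the adjacent transposition shuffle and the simple exclusion. *Ann. Probab.*, 2016.

[16] C. Mallows. Non-null ranking models. I. *Biometrika*, 1957.

[17] C. Mao, Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

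[18] E. Nestoridi, A. Priestley, D. Schmid. The $S_k$ shuffle block dynamics. arXiv:2304.02588.

[19] J. Salez. Universality of cutoff for exclusion with reservoirs. *Ann. Probab.*, 2023.

[20] P. Tang, S. Yang. Cutoff of the interchange process with inhomogeneous conductances. arXiv:2611.36779.

[21] D. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.*, 2004.

---

# Supplementary material

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

Let $\tau$ contain $j$ items outside $[k]$, and let $S=\tau\cap[k]$. Let $\mathrm{inv}(\tau)$ count the pairs in $\tau$ in which an item of $S$ is ranked below a larger item. Sorting the pairs by type, as in [1, Lemma 1], gives
$$K^{(p)}(\tau_0,\tau)=j^2+pj(j-1)+\mathrm{inv}(S)+\mathrm{inv}(\tau).$$
Sum over the $j!$ orders in which the newcomers may have been drawn. The procedure outputs $\tau$ with probability proportional to
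$$w_j\cdot\frac{q^{\mathrm{inv}(S)}}{\binom kj_q}\cdot\frac{(N-j)!}{N!}\cdot\frac{q^{\mathrm{inv}(\tau)}[j]_q!}{[k]_q!}=q^{K^{(p)}(\tau_0,\tau)}.$$

Put $Q=q^{2(1+p)}$, so that $(N+1)Q^{j_*}=\Theta(1)$. For $1\le j\le\min(k,N)$,
$$\frac{w_j}{w_{j-1}}=q^{2j-1+2p(j-1)}(N-j+1)\frac{[k-j+1]_q}{[j]_q^2}=\Theta\Big(\frac{N-j+1}{N+1}\,Q^{\,j-j_*}\Big).\tag{4}$$
The last fraction is at most $1$. It is bounded below when $j\le j_*+O(1)$, because $j_*=O(\ln(N+1))$. This gives the tail bound for $J$. It also shows that each admissible $j$ within $O(1)$ of $j_*$ has probability at least $c$. (If $j_*>N$, both numbers are bounded and these claims are immediate.)

For (3), note that $P\mathbf 1_{[k]}(y)=\Pr[\omega y\le k]$. These probabilities sum to $k-\mathbb EJ$ over $y\le k$, and equal $\mathbb EJ/N$ on the pool. Hence
$$\|P\mathbf 1_{[k]}\|^2\le k-\mathbb EJ+(\mathbb EJ)^2/N\le h+C.$$
Next, $\mathbb EJ^2\le C\ln^2(N+1)$ and $k\le h+C\ln n$. If $N<k$, then $n\le4h$, so $h/m\ge1/4$ and the second bound in (3) holds. If $N\ge k$, its left side is at most
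$$\frac hn+C\,\frac{\ln^2n}n\le\frac hm+C\,\frac{\ln^2m}m\le C\,\frac hm.\qquad\square$$

### A.2 Proof of Lemma 2

For the permutation $\rho$ of Lemma 1,
$$\rho(y)-y=\#\{z>y:\rho(z)<\rho(y)\}-\#\{z<y:\rho(z)>\rho(y)\}.\tag{5}$$
Define $D_y$ by the same formula, restricted to $|z-y|\le L$. The bounds in Part 1 are immediate, and the independence follows from (M2).

By (M1), $y$ is inverted with some position at distance at least $d$ with probability at most $2u_d\le Ce^{-cd}$. Hence $D_y$ and $\rho(y)-y$ have uniformly exponential tails, and they differ with probability at most $Ce^{-cL}$.

Given $J$, the set $S$ has the law of $\tilde\rho^{-1}([k-J])$ for a Mallows permutation $\tilde\rho$. Therefore
$$\Pr\big[[h-L]\not\subseteq S\big]\le\Pr[k-J<h-L/2]+\sum_{y\le h-L}\Pr[\tilde\rho(y)>h-L/2]\le Ce^{-cL}.$$
Let $G$ be the event that $[h-L]\subseteq S$, that $\rho(y)=y+D_y$ for all $y\le h-L$, and that $\rho^{-1}(z)\le z+L$ for all $z\le h-2L$. Since $\rho^{-1}$ is also a Mallows permutation, a union bound gives $\Pr[G^c]\le Che^{-cL}$, which suffices. On $G$, we have $\omega=\rho$ on $[h-L]$, and the items from $[h-L]$ fill all positions up to $h-2L$. This proves Part 2.

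By (M2), the law of $D_y$ for $y>L$ depends only on $L$. It is symmetric, because reversing both positions and values preserves the number of inversions. Enlarging the window changes $D_y$ with probability at most $Ce^{-cL}$. So these laws converge to a law $D$, and the moments converge by the tail bound.

Finally, (5) gives
$$\sum_y(\rho(y)-y)^2=-2\sum_yy\,(\rho(y)-y)=2\sum_{y<z}(z-y)\,\mathbf 1[\rho(y)>\rho(z)].$$
Take expectations, divide by $k$, and let $k\to\infty$. We obtain $\mathbb ED^2=2\sum_dd(u_d-u_{d+1})=2\sum_du_d=v$. $\square$

### A.3 Proof of Lemma 3

Exchanging two adjacent items of the center changes $K^{(p)}$ by at most $1$. So in the first case the likelihood ratio is bounded. It is also bounded in the second case when $N=1$, since the model is then the classic one and $z-y\le C$.

Now let $N\ge2$ and $h\le y\le k<z$. If a permutation $g$ sends both $y$ and $z$ to the pool, then $g$ and $gs$ are equally likely. It thus suffices to show that this event has probability at least $c$.

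Let $j$ be the integer in $[1,N-1]$ closest to $j_*$. By A.1, $\Pr[J=j]\ge c$. Given $J=j$, the item $z$ is not drawn with probability $1-j/N\ge c$, independently of $S$.

If $y>k-j$, take $S_0=[k-j]$. Otherwise take $S_0=[k-j+1]\setminus\{y\}$. In both cases $y\notin S_0$ and $\mathrm{inv}(S_0)\le C$. Since $\binom kj_q\le\prod_{i\ge1}(1-q^i)^{-1}$, we get $\Pr[S=S_0\mid J=j]\ge c$. $\square$

### A.4 Proof of Theorem 4

Let $h\le H$, so that $k\le H+C\ln n$. Any finite set of values of $n$ can be ignored, since all transition probabilities are positive. For large $n$ we have $N\ge2k$, and (4) gives
$$\frac{w_{k-i}}{w_k}\le\prod_{l=0}^{i-1}CQ^{\,l-h}.$$
Hence $\Pr[J=k]$ is bounded below in terms of $H$, and tends to $1$ if $h\to-\infty$.

Given $J=k$, the new list is uniform among the lists disjoint from the old one. This law is within $k^2/n=o(1)$ of uniform, which proves the second claim. It also shows that any two rows of the transition matrix have a constant amount of mass in common, which proves the first. $\square$

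## B Proofs for Section 3.2

Throughout this section, $\eta=h^{-3/2}$.

### B.1 Proof of Lemma 5

Let $\lambda$ be the eigenvalue of $\phi$, so that $|\lambda|\ge1/2$. Then $\phi=P\phi/\lambda$ is constant on the pool. By (3),
$$\sum_{y\le k}|\phi(y)|\le2\langle|\phi|,P\mathbf 1_{[k]}\rangle\le C\sqrt h.$$

A level set $\{\phi>s\}$ either contains the pool or avoids it, and $\phi$ sums to zero. So the sum of $\phi$ over a level set is at most $C\sqrt h$ in absolute value. For every real $s$, it follows that
$$\sum_y\mathrm{Cov}\big(\phi(\omega y),\mathbf 1[\phi(\omega y)>s]\big)=(1-\lambda^2)\langle\phi,\mathbf 1_{\{\phi>s\}}\rangle\le C_A\eta.\tag{6}$$

Every term on the left is nonnegative. For $s=\lambda\phi(y)$, the term indexed by $y$ equals $\frac12\mathbb E|\phi(\omega y)-\lambda\phi(y)|$, so this quantity is at most $C_A\eta$. By (2), $|\phi(y)-\phi(z)|\le C_A\eta$ for every pair $y,z$ in Lemma 3. This proves the two difference bounds. Some $y\le h$ has $|\phi(y)|\le h^{-1/2}$, and the bound on $\|\phi\|_\infty$ follows. $\square$

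### B.2 Proof of Lemma 6

Suppose that $f\in\mathbb R^n$ is constant on $[h,n]$ and that $|f(y+1)-f(y)|\le1$ for all $y$. We claim that
$$\mathcal E(f)=\sum_y\mathrm{Var}\,f(\omega y)=\sum_{L<y\le h-L}\mathrm{Var}\,f(y+D_y)+O(L^3)\le Ch.\tag{7}$$
Indeed, the event $G^c$ contributes $O(h^3e^{-cL})$, and the terms $y\le L$ contribute $O(L^3)$. On $G$, the terms $y>h-L$ are controlled by
$$\sum_{y>h-L}(f(\omega y)-f(n))^2\le\sum_{z>h-2L}(f(z)-f(n))^2=O(L^3).$$

*Upper bound.* Let $f(y)=\cos(\theta\min(y,h)/h)$, and let $\mathcal I=\int_0^1\sin^2(\theta x)\,dx\ge1/2$. The equation defining $\theta$ gives $\sum_yf(y)=O(1)$ and $\|f\|^2=h\mathcal I+O(1)$. Apply (7) to $hf/\theta$, and use Taylor's formula with Lemma 2. This gives $\mathcal E(f)=(1+o(1))v\theta^2\mathcal I/h$. Subtracting the mean from $f$, we obtain $\gamma\le(1+o(1))v\theta^2/h^2$.

*Lower bound.* By the upper bound, $\phi=\phi_1$ is $A$-slow for a constant $A$. Define $\Phi_h$ on $[0,1]$ by $\Phi_h(y/h)=\sqrt h\,\phi(y)$, with linear interpolation and constant on $[0,1/h]$. By Lemma 5 these functions are uniformly bounded and uniformly Lipschitz. It suffices to treat a subsequence along which $\Phi_h\to\Phi$ uniformly and $(n-h)/h\to\alpha\in[0,\infty]$. Then $\sqrt h\,\phi(y)\to\Phi(1)$ uniformly in $y\ge h$.

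We have
$$\gamma=\tfrac12\sum_{y,z}P^2(y,z)(\phi(y)-\phi(z))^2.$$
Let $D'$ be an independent copy of $D$, fix an integer $d$, and restrict $y/h$ to a compact subinterval of $(0,1)$. By Lemma 2, $P^2(y,y+d)\ge\Pr[D+D'=d]-o(1)$ uniformly. The step functions $y/h\mapsto h^{3/2}(\phi(y+d)-\phi(y))$ are bounded and converge weakly to $d\cdot\Phi'$. Weak lower semicontinuity of the norm now gives
$$\liminf h^2\gamma\ge\tfrac12\,\mathbb E(D+D')^2\int_0^1\Phi'^2=v\int_0^1\Phi'^2.$$
It remains to show that $\int\Phi'^2\ge\lim\theta^2$.

If $\alpha<\infty$, the conditions $\sum\phi=0$ and $\sum\phi^2=1$ become
$$\int\Phi+\alpha\Phi(1)=0,\qquad\int\Phi^2+\alpha\Phi(1)^2=1.$$
Under these constraints, $\int\Phi'^2$ attains a minimum $\vartheta^2>0$ on $H^1[0,1]$. A minimizer satisfies $-\Phi''=\vartheta^2\Phi$, $\Phi'(0)=0$ and $\Phi'(1)=\alpha\vartheta^2\Phi(1)$. It is thus a multiple of $\cos\vartheta x$, with $\sin\vartheta+\alpha\vartheta\cos\vartheta=0$. The least positive root of this equation is $\lim\theta$.

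If $\alpha=\infty$, then $N/h\to\infty$ and $\theta\to\pi/2$. Since $\sum\phi=0$, Lemma 5 gives $N|\phi(n)|\le C\sqrt h$. Thus $N\phi(n)^2\to0$ and $\Phi(1)=0$. Also,
$$\sum_{h<y\le k}\phi(y)^2\le C\sqrt h\,\max_{y>h}|\phi(y)|\to0.$$
So $\int\Phi^2=1$, and Wirtinger's inequality gives $\int\Phi'^2\ge\pi^2/4$. $\square$

### B.3 Proof of Lemma 7

Let $\mathcal J$ be the smallest interval containing $\{\phi(z):z>h-2L\}$. By Lemma 5 its length is at most $C_AL\eta$. Let $\psi(z)$ be the point of $\mathcal J$ nearest to $\phi(z)$. On $G$,
$$\sum_yb_y\phi(\omega y)=\sum_{y\le h-L}b_y\phi(y+D_y)+\sum_{h-L<y\le k}b_y\psi(\omega y)+\sum_{y>k}b_y\psi(\omega y).$$
Both sides are always at most $C_A\|b\|$ in absolute value, because $\|\phi\|_\infty\le C_Ah^{-1/2}$ and $\|\psi\|\le C_A$. Their difference thus has second moment at most $C_Ae^{-cL}\|b\|^2$. This is negligible, as $h/m\ge1/h$. We bound the variances of the three sums separately.

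In the first sum, term $y$ has variance at most $C_Ab_y^2L^2\eta^2$, and terms more than $2L$ apart are independent. So its variance is at most $C_AL^3\eta^2\sum_{y\le k}b_y^2$.

For the second sum, note that $\psi$ and $\phi-\psi$ are nondecreasing functions of $\phi$. Integrating (6) over $s\in\mathcal J$ therefore gives
$$\sum_y\mathrm{Var}\,\psi(\omega y)\le\sum_y\mathrm{Cov}(\phi(\omega y),\psi(\omega y))\le C_AL\eta^2.$$
By Cauchy–Schwarz, the second sum has variance at most $C_AL\eta^2\sum_{y\le k}b_y^2$.

The third sum differs from the constant $\phi(n)\sum_{y>k}b_y$ by at most $C_AL\eta\sum_{y>k}|b_y|\mathbf 1[\omega y\le k]$. The indicators select a uniform set of $J$ pool positions. By Cauchy–Schwarz, the variance is at most $C_AL^2\eta^2\|b\|^2\,\mathbb EJ^2/N$. Now apply (3). $\square$

## C Proofs for Section 4.1

### C.1 Proof of Theorem 8

Write $\phi=\phi_1$ and $\lambda=\lambda_1$. By Lemma 6 and the monotonicity of $\mathrm{TV}$, it suffices to consider $t=\lfloor(1-\delta)\gamma^{-1}\ln m\rfloor$ for each $\delta\in(0,1)$. Then $|\lambda|^t\ge c\,m^{-(1-\delta)/2}$.

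Let $F_s=\sum_a\phi(a)\phi(X_s(a))$. This is a function of $\tau_s$, since $\phi$ is constant on the pool. For a uniform list, the same statistic has mean $0$ and variance $1/(n-1)=o(\lambda^{2t})$.

We have $F_0=1$ and $F_{s+1}=\sum_yb_y\phi(\omega_{s+1}y)$, where $b_y=\phi(X_s^{-1}y)$. Hence $\mathbb E[F_{s+1}\mid X_s]=\lambda F_s$, and $\mathbb EF_t=\lambda^t$. For $s\ge1$, Lemma 5 and (3) give
$$\mathbb E\sum_{y\le k}b_y^2=\langle\phi^2,P^s\mathbf 1_{[k]}\rangle\le\frac kn+|\lambda|^{s-1}\|\phi\|_\infty\|P\mathbf 1_{[k]}\|\le C\Big(\frac hm+|\lambda|^s\Big).$$
The final bound is trivial for $s=0$. By Lemma 7 and $1-|\lambda|\ge c/h^2$,
$$\mathrm{Var}\,F_t\le C\kappa\sum_{s<t}\lambda^{2(t-1-s)}\Big(\frac hm+|\lambda|^s\Big)\le CL^3\Big(\frac1m+\frac{|\lambda|^t}h\Big).$$
Since $h\le m\le h^2$, this is at most $CL^3m^{-\delta/2}\lambda^{2t}=o(\lambda^{2t})$. By Chebyshev's inequality, the event $|F|\ge|\lambda|^t/2$ has probability $1-o(1)$ under $\tau_t$, and $o(1)$ under a uniform list. $\square$

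## D Proofs for Section 4.2

### D.1 Proof of Lemma 9

Let $s_y=(y\ \ y{+}1)$. We first show that
$$\sum_{y<n}\|(s_y-1)Pf\|^2\le C\,\mathcal E(f).\tag{8}$$
The terms with $y>k$ vanish, because $Pf$ is invariant under permutations of the pool. By Lemma 3 and inversion, the laws of $\omega$ and $s_k\omega$ overlap. So (2) bounds the term $y=k$.

For $y<k$, let $\mu$ be the law of $\omega$ and put $R_y=\mu(\omega s_y)/\mu(\omega)$. Exchanging two adjacent items of the center affects the cost of that pair only. Hence $R_y\in\{q,1,1/q\}$, and $R_y$ depends only on $\omega(y)$ and $\omega(y+1)$. We have $\mathbb ER_y=1$. For $|y-z|\ge2$, we also have
$$\mathbb ER_yR_z=\sum_g\mu(gs_y)R_z(g)=\sum_g\mu(gs_y)R_z(gs_y)=1.$$
So the bounded variables $R_y-1$ are pairwise orthogonal over even $y$, and likewise over odd $y$. Moreover,
$$(s_y-1)Pf=\mathbb E\big[(R_y-1)(\omega^{-1}f-Pf)\big].$$
Bessel's inequality, applied in each coordinate, proves (8).

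Now let $g=Pf$, let $B$ be a block, and put $\ell=|B\cap[k]|$. The transposition $(y\,z)$ is a product of $s_y,\dots,s_{z-1}$, each used at most twice. For $y,z\in B$, at most $\ell$ of these generators move $g$. Thus
$$\|g-(y\,z)g\|^2\le4\ell\sum_{x\in B\cap[k]}\|(s_x-1)g\|^2.$$
At most $\ell|B|$ pairs in $B$ give a nonzero left side. Since $\langle g,(1-(y\,z))g\rangle=\frac12\|g-(y\,z)g\|^2$, the block contributes at most $2\ell^2\sum_{x\in B\cap[k]}\|(s_x-1)g\|^2$ to $\langle g,\Delta_Mg\rangle$. Sum over the blocks and apply (8). $\square$

### D.2 Proof of Lemma 10

By (R1) and Frobenius reciprocity, a representation of level $r>k$ has no nonzero vector invariant under permutations of the pool. So $P$ vanishes on it. For $r\le k$, Lemma 9 with $M=1$ and (R3) give $\Lambda_rr/2\le Ck^2(1-\Lambda_r)$. Hence $\Lambda_r\le e^{-cr/k^2}$.

For the trace bound, take $M=\lfloor k^\delta\rfloor$. Lemma 9 says that $P(I+a\Delta_M)P\preceq I$ with $a=cM^2/k^2$. In other words $\|(I+a\Delta_M)^{1/2}P\|\le1$, and taking adjoints gives $P^2\preceq(I+a\Delta_M)^{-1}$.

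On $V_r$, the operator $-\Delta_M$ generates a Markov chain with total jump rate at most $r$. Thus $0\preceq a\Delta_M\preceq2akI\preceq I$. Put $t_0=\lceil8a^{-1}\ln n\rceil=o(k^2)$. Comparing eigenvalues, and using $(1+x)^{-1}\le e^{-x/2}$ on $[0,1]$, we get
$$\mathrm{tr}\big(P^{2t_0}|_{V_r}\big)\le\mathrm{tr}\big(e^{-4(\ln n)\Delta_M}|_{V_r}\big).$$

Split $V_r$ into at most $M^r$ invariant subspaces, according to the block of each coordinate. Each subspace is a tensor product over at most $r$ occupied blocks $B$. Each factor is a subrepresentation of the regular representation of $S_B$. By (R2) and (R3), the trace on one factor is at most $\sum_i|B|^{2i}n^{-2i}/i!\le e$. The total is at most $(eM)^r$. $\square$

### D.3 Proof of Lemma 11

Here $k=h+O(\ln h)$ and $\gamma=\Theta(k^{-2})$. By (R1), there is a unit vector $f\in V_r$ of level $r$ with $Pf=\lambda f$ and $\lambda^2=\Lambda_r$. Summing over one coordinate is an equivariant map to $V_{r-1}$, so (R1) also shows that $f$ sums to zero along each coordinate.

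Put $\Gamma=1-\lambda^2=\mathcal E(f)$. We may assume that $\Gamma\le r\gamma$, and in particular that $|\lambda|\to1$. For an operator $Y$ on $\mathbb R^n$, let $Y_i$ denote its action on tensor factor $i$.

*Step 1: in most coordinates, $f$ is made of slow eigenvectors.* Fix $\zeta\in(0,1/2)$. Let $\Pi$ project $\mathbb R^n$ onto the span of the constants and the $A$-slow eigenvectors. We claim that, for a suitable constant $A=A(\zeta)$,
$$\sum_{i=1}^r\|(I-\Pi)_if\|^2\le\zeta r.\tag{9}$$

Let $M$ be a constant, and let $E$ average a vector of $\mathbb R^n$ over each of the $M$ blocks. For a tuple $x$ with distinct entries, let $x^{ij}$ be $x$ with entries $i$ and $j$ exchanged. Since $f$ vanishes on tuples with a repeated entry,
$$\sum_i(I-E)_if(x)-\Delta_Mf(x)=\sum_B\frac1{|B|}\sum_{i<j:\;x_i,x_j\in B}\big(f(x)+f(x^{ij})\big).$$
Take the inner product with $f$, and use Lemma 9 and $r=o(k)$. This gives
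$$\sum_i\|(I-E)_if\|^2\le C\Big(\frac kM\Big)^2\Gamma+\frac{2Mr^2}k\le\Big(\frac C{M^2}+o(1)\Big)r.$$
Choose $M$ so that the right side is at most $\zeta r/4$.

Next take a block $B$ and a small constant $\zeta'>0$. Let $\chi$ be obtained from $\mathbf 1_B$ by smoothing each jump linearly over $\lfloor\zeta'k\rfloor$ positions. Then $\chi$ is constant on $[h,n]$, and $\|\chi-\mathbf 1_B\|^2\le4M\zeta'|B|$. By (7),
$$\|(I-\Pi)\chi\|^2\le\frac{h^2}A\,\mathcal E(\chi)\le\frac{CM}{A\zeta'^2}\,|B|.$$
The $M$ normalized block indicators form an orthonormal basis of the range of $E$. Choosing $\zeta'$ small and then $A$ large therefore makes $\|(I-\Pi)E\|^2\le\zeta/4$. Since
$$\|(I-\Pi)_if\|\le\|(I-E)_if\|+\|(I-\Pi)E\|,$$
we obtain (9).

The number of $A$-slow eigenvectors is at most $C_A$. To see this, note that $\Delta_M=I-E$ on $\mathbb R^n$, for any $M$. By Lemma 9, every $u$ in their span satisfies $\|(I-E)u\|^2\le CAM^{-2}\|u\|^2$. So once $M^2>CA$, the rank-$M$ operator $E$ is injective on this span.

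*Step 2: the coordinates contribute additively to the variance.* For a coordinate $i$ and an $A$-slow $\phi_a$, let $g_{ia}\in(\mathbb R^n)^{\otimes(r-1)}$ be the contraction of $f$ with $\phi_a$ in coordinate $i$. Then $\|g_{ia}\|\le1$. Because $f$ has zero sums, $\sum_a\|g_{ia}\|^2=\|\Pi_if\|^2$. By (9),
$$\Sigma:=\sum_{i,a}\gamma_a\|g_{ia}\|^2\ge(1-\zeta)r\gamma.$$

Let $\xi_a=\omega\phi_a-\lambda_a\phi_a$. These random vectors have mean zero, and $\mathbb E\langle\xi_a,\xi_{a'}\rangle=\gamma_a\mathbf 1[a=a']$. By Lemma 7,
$$\mathbb E\langle b,\xi_a\rangle^2\le\kappa\|b\|^2\quad\text{for all }b,\qquad\text{where}\quad r\kappa\le C_AL^3k^{-2-\delta}=o(\gamma).\tag{10}$$
We test $\omega f-Pf$ against the mean-zero random tensor
$$\Theta=\sum_{i,a}\lambda_a\,\xi_a\otimes_ig_{ia},$$
where $\otimes_i$ inserts the first factor in coordinate $i$.

We first bound $\mathbb E\|\Theta\|^2$. Pairs of summands with the same $i$ contribute at most $\Sigma$. For $i\ne j$, let $x$ range over the remaining $r-2$ coordinates. By (10) and Cauchy–Schwarz,
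$$\big|\mathbb E\langle\xi_a\otimes_ig_{ia},\ \xi_{a'}\otimes_jg_{ja'}\rangle\big|=\Big|\sum_x\mathbb E\,\langle\xi_a,g_{ja'}(\cdot,x)\rangle\langle\xi_{a'},g_{ia}(\cdot,x)\rangle\Big|\le\kappa.$$
Hence
$$\mathbb E\|\Theta\|^2\le\Sigma+C_Ar^2\kappa=\Sigma+o(r\gamma).\tag{11}$$

Next fix $i$ and $a$, and write $g=g_{ia}$. The eigenvalue equation gives
$$\lambda\|g\|^2=\langle f,\mathbb E[\omega\phi_a\otimes_i\omega g]\rangle=\lambda_a\langle g,Pg\rangle+e_{ia},\tag{12}$$
where $e_{ia}=\langle f,\mathbb E[\xi_a\otimes_i(\omega g-Pg)]\rangle$.

By (10), $\|\mathbb E[\xi_aZ]\|^2\le\kappa\,\mathbb EZ^2$ for any scalar random variable $Z$. Applying this to each entry of $\omega g-Pg$ gives $e_{ia}^2\le\kappa\,\mathcal E(g)$. On the other hand, (12) gives $\|g\|\|Pg\|\ge|\lambda|\|g\|^2-|e_{ia}|$, and so
$$\mathcal E(g)\le2\|g\|\,(\|g\|-\|Pg\|)\le2\Gamma+2|e_{ia}|.$$
Together these inequalities yield $|e_{ia}|\le2\kappa+\sqrt{2\kappa\Gamma}$. This is $o(\gamma)$, by (10) and $\Gamma\le r\gamma$.

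Now $\langle\omega f,\omega\phi_a\otimes_ig\rangle=\langle g,\omega^{-1}g\rangle$. Using (12) again,
$$\lambda_a\,\mathbb E\langle\omega f,\xi_a\otimes_ig\rangle=\lambda_a\langle g,Pg\rangle-\lambda\lambda_a^2\|g\|^2=\lambda\gamma_a\|g\|^2-e_{ia}.$$
Summing over $i$ and $a$ gives $\mathbb E\langle\omega f-Pf,\Theta\rangle=\lambda\Sigma+o(r\gamma)$. By Cauchy–Schwarz and (11),
$$\Gamma\ge\frac{(\lambda\Sigma+o(r\gamma))^2}{\Sigma+o(r\gamma)}\ge(1-\zeta-o(1))\,r\gamma.$$
All error terms are uniform in $r$, and $\zeta$ was arbitrary. $\square$

### D.4 Proof of Theorem 12

By Lemma 6, it suffices to show, for every small $\delta>0$, that $\mathrm{TV}(t)\to0$ at some time $t\le(1+11\delta)\gamma^{-1}\ln m$. By (3), for $t\ge2$,
$$\mathbb E|\tau_t\cap\tau_0|=\langle\mathbf 1_{[k]},P^t\mathbf 1_{[k]}\rangle\le\frac{k^2}n+|\lambda_1|^{t-2}\|P\mathbf 1_{[k]}\|^2\le\frac{k^2}n+Che^{-\gamma t/2}.\tag{13}$$

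*Large universes.* Suppose that $n\ge h^2\ln h$. Then $m=h^2$ and $k^2/n\to0$. At $t=\lceil(1+\delta)\gamma^{-1}\ln m\rceil$, the bound (13) shows that $\tau_t$ is disjoint from $\tau_0$ with probability $1-o(1)$. Given this event, $\tau_t$ is uniform among such lists, by symmetry among the items outside $\tau_0$. That law is within $k^2/n$ of uniform.

From now on let $n<h^2\ln h$. Then $k\sim h$, $\ln n\sim\ln m$, and Lemmas 10 and 11 apply. It suffices to show that $X_t$ is close to uniform on $S_n$. We work with densities in $L^2(S_n)$ under the uniform measure.

By Plancherel's formula, from any fixed starting permutation, the level-$r$ part of the density at time $t\ge t_0$ has squared norm
$$Y_r(t)=\sum_{\nu\text{ of level }r}\dim\nu\cdot\mathrm{tr}\big(P^{2t}|_\nu\big)\le\binom nr\Lambda_r^{\,t-t_0}(3k^\delta)^r.\tag{14}$$
The inequality uses (R1), (R2) and Lemma 10.

Put $t_2=\lceil(1+4\delta)\gamma^{-1}\ln n\rceil$. Since $\gamma t_0\to0$, Lemma 11 gives $\Lambda_r^{t_2-t_0}\le n^{-(1+2\delta)r}$ for $r\le k^{1-\delta}$. Therefore
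$$\sum_{1\le r\le k^{1-\delta}}Y_r(t_2)\le\sum_{r\ge1}(3n^{-\delta})^r=o(1).\tag{15}$$
It remains to handle the levels $r>k^{1-\delta}$.

*Small universes.* Suppose that $n\le k^{1+3\delta}$. Then $\binom nr\le(en/r)^r\le(ek^{4\delta})^r$. By Lemma 10, $\Lambda_r^{t_2-t_0}\le k^{-c'r}$ for some $c'>0$ that does not depend on $\delta$. So (14) is at most $(9k^{5\delta-c'})^r$. For $\delta<c'/5$, these terms sum to $o(1)$. With (15), this gives $\mathrm{TV}(t_2)\to0$.

*Intermediate universes.* Suppose that $n>k^{1+3\delta}$. We first run the chain for $t_1=\lceil6\delta\gamma^{-1}\ln k\rceil$ steps. Let $\ell$ be the number of items that stay on the list throughout these steps. By (13), $\mathbb E\ell\le Ck^{1-3\delta}$. So $\ell\le k^{1-2\delta}$ with probability $1-o(1)$.

For each of these steps, condition on which listed positions are sent to the pool and on where the other listed positions go. This determines $\ell$. It also determines, for each of the other $k-\ell$ positions of $\tau_{t_1}$, which draw from the pool supplied its item.

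Given the earlier draws, each draw is uniform over at least $n-2k$ items. So every list has conditional probability at most $(n-2k)^{-(k-\ell)}$, and the pool remains uniformly ordered. Given the event $\ell\le k^{1-2\delta}$, the density $u$ of $X_{t_1}$ therefore satisfies
$$\|u\|_\infty\le n^{k^{1-2\delta}}(1-2k/n)^{-k}\le\exp\big(Ck^{1-2\delta}\ln k\big).$$

Now run $t_2$ further steps from $u$. Since $u$ is a mixture of point masses, (15) shows that the part of $P^{t_2}u$ at levels $1\le r\le k^{1-\delta}$ has norm $o(1)$. By Lemma 10 and $t_2\ge k^2$, the part at higher levels has norm at most
$$\exp\big(Ck^{1-2\delta}\ln k-ck^{1-\delta}\big)=o(1).$$
Hence $\mathrm{TV}(t_1+t_2)\to0$. Finally, $t_1+t_2\le(1+10\delta+o(1))\gamma^{-1}\ln m$, as required. $\square$
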